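\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\pow}{\mathrm{Power}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\regf}{\mathrm{Reg}_{\mathrm{fix}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Aggregated Conformal Selection:\\ The Minimax Price of Score Optimization under FDR Control}
\author{Claude}
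\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much power must be lost when the score in conformal selection is optimized on the data to which it is applied. Suppose there are $K$ candidate scores, $n$ labeled units and $m$ test units, and that the false discovery rate (FDR) must be at most $q\le 1/2$ in finite samples. We show that the minimax regret against the best score in hindsight is of order $(\log K/N)^{2/3}$, where $N=\min\{m,qn\}$. The bounds match up to universal constants, and the upper bound assumes only exchangeability, with no margin or regularity condition. Every rule that returns part of one candidate's selection set, including OptCS-MSel, has worst-case regret at least of order $(\log K/n)^{1/2}$ for fixed $q$ and $m\ge n$. The faster rate comes from the curvature of the false discovery proportion: when two good scores disagree, randomizing between the union and the intersection of their selections adds true discoveries at no cost in FDR. We construct a procedure, Aggregated Conformal Selection, in which this gain pays for the reuse of the data. It runs in nearly linear time in the number of score evaluations.
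\end{abstract}

{\small\textbf{\textit{Keywords:}} Conformal inference, model selection, aggregation, FDR control, minimax regret.}

\section{Introduction}

Conformal inference turns the output of any prediction model into statistical evidence that is valid under exchangeability \citep{vovk}. Its validity does not depend on the model, but its power does. One therefore wants to choose the model using the data at hand. This paper asks what that choice must cost in FDR-controlled selection.

We observe labeled calibration units $(X_i,Y_i)$, $i\in I=\{1,\dots,n\}$, and the covariates $X_j$ of test units $j\in J=\{n+1,\dots,n+m\}$. The label $Y\in\{0,1\}$ records whether an outcome exceeds its threshold, and a unit with $Y=0$ is called null. A selection rule returns a possibly randomized set $\cS\subseteq J$. It should make
\[
\pow(\cS)=\frac1m\sum_{j\in\cS}Y_j
\]
large while keeping
\begin{equation}\label{eq:fdr}
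\fdr=\EE\bigg[\frac{\sum_{j\in\cS}(1-Y_j)}{1\vee|\cS|}\bigg]\le q .
\end{equation}
We take $q\in(0,1/2]$ throughout.

For one fixed score, split conformal selection (SCS) achieves \eqref{eq:fdr} \citep{jc}. With $K$ candidate scores it produces $K$ sets $\cS_1,\dots,\cS_K$, and greedily reporting the largest can violate \eqref{eq:fdr}. \citet{bj} restored FDR control with their OptCS-MSel procedure. They showed that it asymptotically matches the power of the largest set when $K$ is fixed, a regularity condition holds, and the best score is unique. They left the finite-sample analysis of power open.

We measure the price of not knowing the best score by the regrets
\[
\reg=\EE\Big[\max_k\pow(\cS_k)\Big]-\EE[\pow(\cS)],\qquad
\regf=\max_k\EE[\pow(\cS_k)]-\EE[\pow(\cS)].
\]
The first compares $\cS$ with an oracle that picks the score after seeing the test labels. The second compares it with the best fixed score, and $\regf\le\reg$. Let $N=\min\{m,qn\}$. By analogy with classification, one would expect a worst-case regret of order $\sqrt{\log K/N}$ in the absence of a margin condition. Our main result is that, for all $K\ge2$ and all $N$ above a universal constant,
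\begin{equation}\label{eq:main}
\inf_{\text{rules obeying \eqref{eq:fdr}}}\ \ \sup_{\text{scores, distributions}}\ \reg\ \asymp\ \min\bigg\{1,\Big(\frac{\log K}{N}\Big)^{2/3}\bigg\},
\end{equation}
with constants that do not depend on $K$, $m$, $n$ or $q$.

\noindent\textbf{Our contributions.}
\begin{itemize}
\item \textbf{A general procedure.} Section~\ref{sec:method} introduces Aggregated Conformal Selection (AggCS), which mixes the level sets of all the scores with data-dependent weights. It controls the FDR in finite samples without sample splitting (Theorem~\ref{thm:fdr}).
\item \textbf{Two oracle inequalities.} Section~\ref{sec:inst} gives two instantiations. AggCS-Size nearly matches the size of the invalid greedy set on every data set (Theorem~\ref{thm:size}). AggCS-Power attains the rate \eqref{eq:main} for true discoveries (Theorem~\ref{thm:power}), and extends to infinite classes of scores.
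\item \textbf{Lower bounds.} Section~\ref{sec:lower} proves that no FDR-controlling rule improves on \eqref{eq:main} (Theorem~\ref{thm:lower}). It also shows that this rate cannot be reached by selecting a model, or while controlling the marginal FDR. Table~\ref{tab} summarizes the comparison.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lcl}
\toprule
Rule & FDR control & Worst-case regret\\
\midrule
Greedy selection & no & $\gtrsim(\log K/n)^{1/2}$ \ (Proposition~\ref{prop:selector})\\
OptCS-MSel, with any of its prunings & yes & $\gtrsim(\log K/n)^{1/2}$ \ (Proposition~\ref{prop:selector})\\
AggCS-Power & yes & $\lesssim(\log K/n)^{2/3}$ \ (Theorem~\ref{thm:power})\\
Any rule obeying \eqref{eq:fdr} & yes & $\gtrsim(\log K/n)^{2/3}$ \ (Theorem~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{Rates for fixed $q$, $m\ge n$ and $2\le K\le e^n$. Each entry holds for both $\reg$ and $\regf$.}
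\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Recap: Conformal selection}

Let $\Omega=I\cup J$, and split $I$ into $I_0=\{i\in I:Y_i=0\}$ and $I_1=I\setminus I_0$. A score assigns a real number $s_k(i)$ to each unit, with large values suggesting $Y_i=1$.

\begin{assumption}\label{as}
The observations $(X_i,Y_i)_{i\in\Omega}$ are exchangeable. There are at most $K$ candidate scores. They are computed from $(X_i,\ind\{i\in I_1\})_{i\in\Omega}$ by a symmetric rule: permuting the units permutes the entries of the scores, up to the order in which the scores are listed.
\end{assumption}

We call the scores \emph{label-free} if the rule uses only the covariates. Pre-trained scores $s_k(i)=f_k(X_i)$ are label-free. Assumption~\ref{as} also allows the leave-one-out scores of \citet{bj}, which are trained on all the binary labels with the test labels imputed as null.

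With the clipped scores of \citet{jc}, the set $\cS_k$ is the output of the Benjamini--Hochberg (BH) procedure \citep{bh} at level $q$, applied to
\[
p_j(k)=\frac{1+|\{i\in I_0:s_k(i)\ge s_k(j)\}|}{n+1},\qquad j\in J .
\]
We use an equivalent description. Let $\cC_k$ be the chain of upper level sets of $s_k$ in $\Omega$, including $\emptyset$ and $\Omega$. For $C\subseteq\Omega$ put
\[
R(C)=|C\cap J|,\qquad B(C)=h\,(1+|C\cap I_0|),\qquad h=\frac{m}{q(n+1)} .
\]
Call $C$ \emph{feasible} if $B(C)\le R(C)$. By the definition of BH, $C\cap J\subseteq\cS_k$ for every feasible $C\in\cC_k$, and a nonempty $\cS_k$ equals $C\cap J$ for some feasible $C\in\cC_k$.

\subsection{Challenges, and the gain from disagreement}\label{sec:idea}

Suppose the competitive scores disagree on a fraction $\delta$ of the units. The data then determine their relative power only to within about $\sqrt{\delta\log K/N}$. Choosing among them may forfeit this much power, and it also biases the FDR.

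Disagreement has a benefit as well. Let $A,A'\subseteq J$ both have size $R$, and let $|A\setminus A'|=r<R$. Report $A\cup A'$ with probability $(R+r)/(2R)$, and $A\cap A'$ otherwise. For every labeling, the expected false discovery proportion is exactly the average of those of $A$ and $A'$. The expected number of true discoveries exceeds the corresponding average by
\[
\frac{r}{2R}\sum_{j\in A\triangle A'}Y_j .
\]
If non-null units make up a fixed share of $A\triangle A'$, this is a gain in power of order $\delta^2$. The net loss is then about
\[
\max_{\delta}\Big\{\sqrt{\delta\log K/N}-\delta^2\Big\}\asymp(\log K/N)^{2/3}.
\]

Three obstacles separate this heuristic from a theorem. First, the bias must be removed exactly, although one calibration unit can change $|\cS_k|$ by order $m$. Second, the gain vanishes when the sets are nested or differ only in null units. Third, the oracle in $\reg$ profits from the test labels, which no rule sees.

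\noindent\textbf{Notations.}
We write $\cC=\bigcup_k\cC_k$, $L=\log(eK)$ and $\Delta=1+h$. Note that $m/n\le h$ and $\Delta/m\le2/N$. For $y\in[0,1]^J$ let $y(C)=\sum_{j\in C\cap J}y_j$. In particular, $Y(C)$ is the number of non-null test units in $C$. The letters $c,c'$ denote positive universal constants that may change from line to line.

\subsection{Related work}

\noindent\textbf{Score optimization with FDR control.}
The closest work is \citet{bj}, which poses the problem studied here. Our proof of validity uses their device of treating one test unit symmetrically with the calibration data, which builds on conditional calibration \citep{fl}. Other ways to select or combine scores appear in \citet{automs}, \citet{ada}, \citet{lss}, \citet{lpr} and \citet{acs}. \citet{bashari} average conformal e-values with permutation-invariant weights. We know of no earlier minimax rate for the regrets above, or of any assumption-free bound on them below the square-root rate.

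\noindent\textbf{Randomized multiple testing.}
\citet{xr} improved the e-BH procedure of \citet{wr} by randomization. Our final step is the optimal rounding rule of \citet{bb}; see also \citet{br}. That rule is not a contribution of this paper. We use the concavity of its inclusion probabilities to offset statistical error. \citet{hr} and \citet{nw} showed, in a known two-group model, that FDR control can allow more power than marginal FDR control. In \citet{nw} the gain comes from randomizing between two thresholds of one statistic, and it requires a nonconvex tradeoff curve. Our gain comes from sets that are not nested and needs no such condition.

\noindent\textbf{Aggregation.}
For strongly convex losses, mixing models gives faster rates than selecting one \citep{audibert}. Our analysis follows the pattern of \citet{lb}, in which the optimism of exponential weights is cancelled by the slack in Jensen's inequality. In classification, fast rates have been obtained from margin conditions \citep{lecue} and from the option to abstain \citep{bz}. \citet{cv} obtain the rate $n^{-2/3}$ under a mass constraint and regularity assumptions. The stability of randomized selection has been used for valid inference by \citet{zj} and \citet{hegazy}.

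\section{Aggregated Conformal Selection}\label{sec:method}

\subsection{General procedure}

The procedure has a parameter $\beta\in(0,1/12]$ and a \emph{reward}
\begin{equation}\label{eq:reward}
T(C)=\alpha R(C)+\sum_{i\in C\cap I_1}\zeta_i .
\end{equation}
Here $\alpha\in\{0,1\}$, and the multipliers $(\zeta_i)_{i\in\Omega}$ are i.i.d.\ and independent of the data. Section~\ref{sec:inst} specifies two choices.

\noindent\underline{\textbf{Step 1: Weigh the level sets.}}
Define the normalizer, the deficit and the utility of a set by
\[
D(C)=\max\{R(C),B(C)\},\qquad G(C)=D(C)-R(C),\qquad U(C)=T(C)-2G(C).
\]
Infeasible sets are penalized rather than excluded, so that one unit has a bounded effect on $U$. Put
\[
\lambda=\frac{\beta}{9\Delta},\qquad U_k^*=\max_{C\in\cC_k}U(C),\qquad U^*=\max_kU_k^*,\qquad Z=\sum_ke^{\lambda U_k^*}.
\]
Let the pair $(k,\ell)$, with $\ell\in\mathbb R$, have density $\lambda e^{\lambda\ell}\ind\{\ell\le U_k^*\}/Z$. Let $C^+$ and $C^-$ be the largest and the smallest sets in $\cC_k$ with utility at least $\ell$. We write $\av{\cdot}$ for the average over $(k,\ell)$ with the data and the multipliers fixed, and set
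\[
a_i=\av{\ind\{i\in C^+\}},\qquad o_i=\av{\ind\{i\notin C^-\}},\qquad i\in\Omega .
\]
The product $a_io_i$ measures how much the nearly optimal sets disagree about unit $i$.

\noindent\underline{\textbf{Step 2: Calibrate the weights.}}
For $j\in J$ define
\begin{equation}\label{eq:w}
w_j=(1-\beta o_j)\av{\frac{\ind\{j\in C^+\}}{D(C^+)-\beta H(C^+)}},\qquad H(C)=qh\sum_{i\in C\cap I_0}o_i .
\end{equation}
The denominators are positive because $H\le D$. The factor $1-\beta o_j$ pays for data reuse, and it charges only the disputed units. The term $H$ refunds the part of this charge that is estimated to fall on null units.

\noindent\underline{\textbf{Step 3: Multiple testing.}}
Draw an independent $\xi\sim\mathrm{Unif}(0,1)$ and report
\begin{equation}\label{eq:S}
\cS=\Big\{j\in J:\ \sum_{l\in J}\min(w_j,w_l)>\xi\Big\}.
\end{equation}

\begin{remark}[Computation]
The laws of $C^+$ and $C^-$ are given by running maxima of $e^{\lambda U}$ along each chain, and $o$, $H$ and $w$ are then cumulative sums. The total cost is $O(K(n+m)\log(n+m))$, the same as running SCS $K$ times.
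\end{remark}

\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:fdr}
Under Assumption~\ref{as}, for every reward \eqref{eq:reward} and every $\beta\in(0,1/12]$, the output of AggCS obeys $\fdr\le q$.
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. For Theorem~\ref{thm:fdr} we show that $\EE[(1-Y_j)w_j]\le q/m$, and then apply the following property of Step~3. Here $\EE_\xi$ and $\PP_\xi$ refer to $\xi$ alone.

\begin{lemma}[\citealp{bb}, Section 4]\label{lem:round}
For any $w\in[0,\infty)^J$, the set \eqref{eq:S} satisfies
\[
\EE_\xi\bigg[\frac{\ind\{j\in\cS\}}{1\vee|\cS|}\bigg]\le w_j,\qquad
\PP_\xi(j\in\cS)=\min\Big\{1,\sum_{l\in J}\min(w_j,w_l)\Big\}.
\]
\end{lemma}

The analysis of power rests on two deterministic inequalities. Fix $y\in[0,1]^J$ and write
\[
y^\circ(C)=\sum_{j\in C\cap J}y_jo_j,\qquad R^\circ(C)=\sum_{j\in C\cap J}o_j,\qquad
\Lambda=\av{y^\circ(C^+)}=\sum_{j\in J}y_ja_jo_j,\qquad \bar G=\av{G(C^+)}.
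\]
Let $C$ and $C'$ be independent copies of $C^+$ under $\av{\cdot}$, and put
\[
\mu=\min\{y(C\setminus C'),\,y(C'\setminus C)\},\qquad M=\max\{D(C),D(C')\}.
\]

\begin{lemma}[Curvature]\label{lem:curv}
For every data set and every $y\in[0,1]^J$,
\[
\EE_\xi[y(\cS)]\ \ge\ \av{y(C^+)}-\frac{\bar G+\beta\Lambda+\beta\av{(R^\circ(C^+)-H(C^+))_+}}{1-\beta}+(1-\beta)\av{\frac{\mu^2}{M}} .
\]
\end{lemma}

\begin{lemma}[Disagreement]\label{lem:dis}
Let $g=L/\lambda$ and $W=\max_{C\in\cC}|T(C)-y(C)|$. Then
\[
\av{T(C^+)}\ge U^*-g+2\bar G,\qquad \Lambda\le\av{\mu}+4\bar G+g+2W .
\]
\end{lemma}

Thus the main cost of validity is of order $\beta\av{\mu}$, and the gain is of order $\av{\mu^2/M}$. The cost exceeds the gain by at most $O(\beta^2\av{M})$, whatever the amount of disagreement. Balancing $\beta^2m$ against $g=9\Delta L/\beta$ gives the exponent $2/3$.

\section{Instantiations of AggCS}\label{sec:inst}

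\subsection{AggCS-Size: Matching the greedy selection set}

AggCS-Size uses the reward $T=R$, that is, $\alpha=1$ and $\zeta_i\equiv0$.

\begin{theorem}\label{thm:size}
For every data set, any $K$ scores and every $\beta\in(0,1/12]$, AggCS-Size satisfies
\[
\EE_\xi|\cS|\ \ge\ (1-2\beta^2)\max_k|\cS_k|-\frac{11\,\Delta L}{\beta}.
\]
In particular, if $\beta=(\Delta L/m)^{1/3}\le1/12$, then $\EE_\xi|\cS|\ge\max_k|\cS_k|-13\,m^{1/3}(\Delta L)^{2/3}$.
\end{theorem}

For fixed $K$ and $q$ and for $m\asymp n$, exact FDR control therefore costs $O(m^{1/3})$ selections relative to the greedy rule. The bound makes no probabilistic assumption, so it also covers scores trained on the full data.

\subsection{AggCS-Power: Matching the best score in hindsight}

A larger set need not contain more true discoveries, so for power we use a different reward. AggCS-Power takes $\alpha=0$ and, with $b=m/n$,
\begin{equation}\label{eq:zeta}
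\PP(\zeta_i=14\Delta)=\frac{b}{7\Delta},\qquad \PP(\zeta_i=-14\Delta)=\frac{b}{14\Delta},\qquad \zeta_i=0\ \text{ otherwise}.
\end{equation}
Since $\EE\zeta_i=b$, the reward $T(C)$ is a noisy estimate of $Y(C)$. The noise is deliberate. It makes the optimized utility $U^*$ as large, on average, as the count that the oracle obtains from the test labels, up to an additive $2\Delta$. Lemma~\ref{lem:curv} then allows us to deliver nearly this optimistic value in true discoveries.

\begin{theorem}\label{thm:power}
Suppose Assumption~\ref{as} holds with label-free scores. Then AggCS-Power with $\beta=\min\{1/150,(\Delta L/m)^{1/3}\}$ obeys $\fdr\le q$ and
\[
\EE[\pow(\cS)]\ \ge\ \EE\Big[\max_k\pow(\cS_k)\Big]-c\,\Big(\frac{\log(eK)}{N}\Big)^{2/3}.
\]
\end{theorem}

The scores may have ties, any number of them may be equally good, and the regret vanishes whenever $\log(eK)=o(N)$. Because the candidates may depend on the pooled covariates, the theorem also covers optimization over an infinite class.

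\begin{cor}\label{cor:vc}
Let $\mathcal F$ be a class of score functions whose upper level sets form a class of VC dimension at most $v\ge1$, and let $\cS_f$ be the output of SCS with score $f$. There is a rule that, for all exchangeable data, obeys $\fdr\le q$ and
\[
\EE[\pow(\cS)]\ \ge\ \EE\Big[\max_{f\in\mathcal F}\pow(\cS_f)\Big]-c\,\Big(\frac{v\log(n+m)}{N}\Big)^{2/3}.
\]
\end{cor}

\section{Lower bounds}\label{sec:lower}

In this section the data are i.i.d., the covariate is uniform on $[0,1]$, and the scores are fixed functions. A rule may be randomized, and it may know the scores and the family of distributions.

\begin{theorem}\label{thm:lower}
There are universal constants $c,N_0>0$ with the following property. For all $q\in(0,1/2]$, $K\ge2$ and $m,n$ with $N\ge N_0$, there are $K$ scores and a finite family of distributions such that any rule with $\fdr\le q$ on this family has
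\[
\reg\ \ge\ c\,\min\big\{1,(\log K/N)^{2/3}\big\}
\]
under some member of the family. If $m\ge qn$, the same bound holds for $\regf$.
\end{theorem}

Theorems~\ref{thm:power} and~\ref{thm:lower} together prove \eqref{eq:main}. The next two results identify what a rule needs in order to attain this rate.

First, it must combine the scores. Call a rule a \emph{selector} if its output is always contained in one of $\cS_1,\dots,\cS_K$. The greedy rule is a selector, and so is OptCS-MSel (Appendix~\ref{app:optcs}).

\begin{prop}\label{prop:selector}
For each $q\in(0,1/2]$ there are $c_q,n_q>0$ with the following property. For all $K\ge2$ and $m\ge n\ge n_q$, there are $K$ scores such that every selector, whether or not it controls the FDR, has $\regf\ge c_q\min\{1,\sqrt{\log K/n}\}$ under some distribution.
\end{prop}

Second, it must use the fact that the FDR is the expectation of a ratio. Let $V=|\cS|-Y(\cS)$ be the number of false discoveries. Marginal FDR control means $\EE V\le q\,\EE|\cS|$.

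\begin{prop}\label{prop:mfdr}
For all $q\in(0,1/2]$, $K\ge2$ and $N\ge N_0$, there are $K$ scores and a finite family of distributions such that every rule has
\[
\reg+\frac{\EE V-q\,\EE|\cS|}{4qm}\ \ge\ c\,\min\big\{1,\sqrt{\log K/N}\big\}
\]
under some member of the family.
\end{prop}

\begin{thebibliography}{99}\small

\bibitem[Audibert(2009)]{audibert}
J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. \emph{Ann. Statist.}, 37, 2009.

\bibitem[Bai and Jin(2024)]{bj}
T. Bai and Y. Jin. Optimized conformal selection: Powerful selective inference after data-dependent score construction. arXiv:2411.17983, 2024.

\bibitem[Bai and Ramdas(2026)]{br}
T. Bai and A. Ramdas. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821, 2026.

\bibitem[Bashari et~al.(2023)]{bashari}
M. Bashari, A. Epstein, Y. Romano and M. Sesia. Derandomized novelty detection with FDR control via conformal e-values. arXiv:2302.07294, 2023.

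\bibitem[Benjamini and Hochberg(1995)]{bh}
Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57, 1995.

\bibitem[Bose and Bartroff(2026)]{bb}
S. Bose and J. Bartroff. Optimal certified multiple testing with e-values. arXiv:2611.01333, 2026.

\bibitem[Bousquet and Zhivotovskiy(2019)]{bz}
O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

\bibitem[Cl\'emen\c{c}on and Vayatis(2007)]{cv}
S. Cl\'emen\c{c}on and N. Vayatis. Ranking the best instances. \emph{J. Mach. Learn. Res.}, 8, 2007.

\bibitem[Fithian and Lei(2022)]{fl}
W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.}, 50, 2022.

\bibitem[Gui et~al.(2025)]{acs}
Y. Gui, Y. Jin, Y. Nair and Z. Ren. ACS: An interactive framework for conformal selection. arXiv:2507.15825, 2025.

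\bibitem[Hegazy et~al.(2025)]{hegazy}
M. Hegazy, L. Aolaritei, M. I. Jordan and A. Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173, 2025.

\bibitem[Heller and Rosset(2021)]{hr}
R. Heller and S. Rosset. Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B}, 83, 2021.

\bibitem[Hoeffding(1963)]{hoeffding}
W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[Jin and Cand\`es(2023)]{jc}
Y. Jin and E. J. Cand\`es. Selection by prediction with conformal p-values. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem[Lecu\'e(2007)]{lecue}
G. Lecu\'e. Optimal rates of aggregation in classification under low noise assumption. \emph{Bernoulli}, 13, 2007.

\bibitem[Ledoux and Talagrand(1991)]{lt}
M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

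\bibitem[Lee et~al.(2025)]{lpr}
J. Lee, I. Popov and Z. Ren. Full-conformal novelty detection. arXiv:2501.02703, 2025.

\bibitem[Leung and Barron(2006)]{lb}
G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

\bibitem[Liang et~al.(2024)]{lss}
Z. Liang, M. Sesia and W. Sun. Integrative conformal p-values for out-of-distribution testing with labelled outliers. \emph{J. R. Stat. Soc. B}, 86, 2024.

\bibitem[Marandon et~al.(2024)]{ada}
A. Marandon, L. Lei, D. Mary and E. Roquain. Adaptive novelty detection with false discovery rate guarantee. \emph{Ann. Statist.}, 52, 2024.

\bibitem[Nie and Wu(2023)]{nw}
Y. Nie and Y. Wu. Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.

\bibitem[Tsybakov(2009)]{tsybakov}
A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

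\bibitem[Vershynin(2018)]{vershynin}
R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Vovk et~al.(2005)]{vovk}
V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wang and Ramdas(2022)]{wr}
R. Wang and A. Ramdas. False discovery rate control with e-values. \emph{J. R. Stat. Soc. B}, 84, 2022.

\bibitem[Xu and Ramdas(2023)]{xr}
Z. Xu and A. Ramdas. More powerful multiple testing under dependence via randomization. arXiv:2305.11126, 2023.

\bibitem[Zhang et~al.(2022)]{automs}
Y. Zhang, H. Jiang, H. Ren, C. Zou and D. Dou. AutoMS: Automatic model selection for novelty detection with error rate control. \emph{NeurIPS}, 2022.

\bibitem[Zrnic and Jordan(2023)]{zj}
T. Zrnic and M. I. Jordan. Post-selection inference via algorithmic stability. \emph{Ann. Statist.}, 51, 2023.

\end{thebibliography}

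\appendix

\section{Deferred discussion}

\subsection{OptCS-MSel is a selector}\label{app:optcs}

For $j\in J$, OptCS-MSel \citep[Section 4.1]{bj} forms the BH set $\cS_j(k)$ from $\tilde p_j(k)=0$ and
\[
\tilde p_l(k)=\frac{|\{i\in I_0\cup\{j\}:s_k(i)\ge s_k(l)\}|}{n+1},\qquad l\in J\setminus\{j\}.
\]
It lets $\hat k$ maximize $|\cS_j(k)|$. Under each of its prunings, $j$ can be selected only if $p_j(\hat k)\le q|\cS_j(\hat k)|/m$.

Suppose this inequality holds. Since $p_l(\hat k)\le\max\{\tilde p_l(\hat k),p_j(\hat k)\}$, every $l\in\cS_j(\hat k)$ has $p_l(\hat k)\le q|\cS_j(\hat k)|/m$. Hence $\cS_j(\hat k)\subseteq\cS_{\hat k}$, and $\max_k|\cS_j(k)|\le\max_k|\cS_k|$. On the other hand, $\tilde p\le p$ gives $\cS_j(k)\supseteq\cS_k\cup\{j\}$ for every $k$. Therefore $j$ belongs to every $\cS_k$ of maximal size.

\subsection{Scope of the results}

Our results concern rates. The constants are conservative, and we make no claim about performance at small sample sizes. The guarantees average over the external randomization, which can make the realized false discovery proportion more variable. Proposition~\ref{prop:mfdr} shows that every rule with the fast rate must sometimes exceed level $q$ in marginal FDR. Finally, when $m<qn$ we have determined the minimax rate of $\reg$ but not that of the smaller quantity $\regf$.

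\section{Technical proofs}\label{app:proofs}

For $i\in\Omega$, let $A_{ki}$ be the maximum of $e^{\lambda U(C)}$ over the sets $C\in\cC_k$ that contain $i$. Let $O_{ki}$ be the maximum over those that do not. Because $\cC_k$ is a chain, $i\in C^+$ if and only if $e^{\lambda\ell}\le A_{ki}$, and $i\notin C^-$ if and only if $e^{\lambda\ell}\le O_{ki}$. Hence
\begin{equation}\label{eq:AO}
Z=\sum_k\max(A_{ki},O_{ki}),\qquad a_i=\frac1Z\sum_kA_{ki},\qquad o_i=\frac1Z\sum_kO_{ki}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fdr}}

By Lemma~\ref{lem:round}, $\fdr\le\sum_{j\in J}\EE[(1-Y_j)w_j]$. Fix $j\in J$. We bound $w_j$ by a weight that treats $j$ like a null calibration unit.

\emph{The symmetric construction.} Let $\cN=I_0\cup\{j\}$, and put
\[
R^j(C)=1+|C\cap(J\setminus\{j\})|,\qquad B^j(C)=h\,|C\cap\cN| .
\]
Repeat Step~1 with $(R^j,B^j)$ in place of $(R,B)$, including in \eqref{eq:reward}, and mark the resulting objects by a superscript $j$.

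If $j\in C$, then $R^j(C)=R(C)$ and $B^j(C)=B(C)$, so $D^j(C)=D(C)$ and $U^j(C)=U(C)$. If $j\notin C$, then $R^j(C)=R(C)+1$ and $B^j(C)=B(C)-h$, so
\[
0\le U^j(C)-U(C)\le1+2\Delta\le3\Delta .
\]
Let $\theta=3\lambda\Delta=\beta/3$. By \eqref{eq:AO},
\begin{equation}\label{eq:pert}
Z\le Z^j\le Z\{1+(e^\theta-1)o_j\},\qquad e^{-\theta}o_i\le o_i^j\le e^\theta o_i\quad(i\in\Omega).
\end{equation}
Given $(k,\ell)$, the event $C^+=C$ involves only the utilities of $C$ and of its supersets. Therefore
\begin{equation}\label{eq:same}
Z^j\av{\ind\{C^+=C\}}^j=Z\av{\ind\{C^+=C\}}\qquad\text{whenever }j\in C .
\end{equation}

Let $\kappa=q\beta e^\theta<1$ and $H^j(C)=h\sum_{l\in C\cap\cN}o_l^j$, so that $H^j\le B^j\le D^j$. For $i\in\cN$ define
\[
f(i)=(1-\kappa o_i^j)\av{\frac{\ind\{i\in C^+\}}{D^j(C^+)-\kappa H^j(C^+)}}^j .
\]
Summing over $i$ gives
\begin{equation}\label{eq:budget}
h\sum_{i\in\cN}f(i)=\av{\frac{B^j(C^+)-\kappa H^j(C^+)}{D^j(C^+)-\kappa H^j(C^+)}}^j\le1 .
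\end{equation}

\emph{Comparison with $w_j$.} By \eqref{eq:pert}, $\kappa H^j(C)\ge\beta H(C)$ for every $C$. Also
\[
(1-\kappa o_j^j)\frac{Z}{Z^j}\ \ge\ \frac{1-\kappa e^\theta o_j}{1+(e^\theta-1)o_j}\ \ge\ 1-(\kappa e^\theta+e^\theta-1)o_j\ \ge\ 1-\beta o_j .
\]
The last step uses $q\le1/2$ and $\theta\le1/36$, which give $\kappa e^\theta\le0.53\beta$ and $e^\theta-1\le0.34\beta$. Together with \eqref{eq:same}, these bounds show that $f(j)\ge w_j$.

\emph{Exchangeability.} Define $f^*$ in the same way as $f$, but replace $\cN$ and $I_1$ everywhere by the null and the non-null units of $I\cup\{j\}$, including in the scores and in the reward. Set $f^*=0$ on the non-null units. If $Y_j=0$ then $f^*=f$ on $\cN$, so $(1-Y_j)w_j\le f^*(j)$. The function $f^*$ obeys \eqref{eq:budget}, and it is equivariant under permutations of the exchangeable triples $(X_i,Y_i,\zeta_i)$, $i\in I\cup\{j\}$. Hence
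\[
\EE f^*(j)=\frac1{n+1}\,\EE\sum_{i\in I\cup\{j\}}f^*(i)\le\frac{1}{h(n+1)}=\frac qm .
\]
Summing over $j$ completes the proof.\qed

\subsection{Proofs of Lemmas~\ref{lem:round}, \ref{lem:curv} and~\ref{lem:dis}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We include the short argument for completeness. The second formula is immediate. The function $\psi(t)=\sum_l\min(t,w_l)$ is strictly increasing on $[0,\max_lw_l]$, with slope $|\{l:w_l>t\}|$. When $\xi=\psi(t)$ with $t<\max_lw_l$, this slope equals $|\cS|$. The substitution $\xi=\psi(t)$ therefore bounds the expectation by $\int_0^{\psi(w_j)}|\cS|^{-1}d\xi=w_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
For $C\in\cC$ and $j\in J$ put
\[
\tilde D(C)=D(C)-\beta\min\{H(C),R^\circ(C)\},\qquad v_j^C=\frac{(1-\beta o_j)\ind\{j\in C\}}{\tilde D(C)} .
\]
Then $(1-\beta)D\le\tilde D\le D$, and
\begin{equation}\label{eq:Dt}
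R-\beta R^\circ=\tilde D-G-\beta(R^\circ-H)_+ .
\end{equation}
In particular $\sum_jv_j^C\le1$. The vector $v=\langle v^{C^+}\rangle$ thus satisfies $\sum_jv_j\le1$, and $v\le w$ by \eqref{eq:w}. Lemma~\ref{lem:round} gives
\[
\EE_\xi[y(\cS)]\ge\Phi(v),\qquad\text{where}\quad\Phi(v)=\sum_{j,l\in J}y_j\min(v_j,v_l).
\]
Each summand of $\Phi$ is concave, so $\Phi(v)\ge\langle\Phi((v^C+v^{C'})/2)\rangle$.

Consider a pair with $j\in C\setminus C'$ and $l\in C'\setminus C$, or the reverse. Its minimum vanishes at both $v^C$ and $v^{C'}$, and it is at least $(1-\beta)/(2M)$ at their midpoint. Using concavity for all other pairs, we obtain
\begin{align*}
\Phi\Big(\frac{v^C+v^{C'}}2\Big)-\frac{\Phi(v^C)+\Phi(v^{C'})}2
&\ge\frac{1-\beta}{2M}\big\{y(C\setminus C')R(C'\setminus C)+y(C'\setminus C)R(C\setminus C')\big\}\\
&\ge(1-\beta)\frac{\mu^2}{M}.
\end{align*}
Finally, $\max(o_j,o_l)\le o_j+o_l$. With all set functions evaluated at $C$, this gives
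\[
\Phi(v^C)\ \ge\ \frac{y\,(R-\beta R^\circ)-\beta y^\circ R}{\tilde D}\ \ge\ y-\frac{G+\beta(R^\circ-H)_++\beta y^\circ}{1-\beta},
\]
by \eqref{eq:Dt} and $y\le R\le\tilde D/(1-\beta)$. Averaging proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dis}]
Since $Z\ge e^{\lambda U^*}$, we have $\av{\ind\{U^*-\ell>t\}}\le\min\{1,Ke^{-\lambda t}\}$. Integrating over $t\ge0$ gives $\av{U^*-\ell}\le g$. The first claim follows from $T(C^+)\ge\ell+2G(C^+)$.

Let $(\ell',C',C'')$ be an independent copy of $(\ell,C^+,C^-)$, and write $C=C^+$. Then $\Lambda=\av{y(C\setminus C'')}$. We have $C''\subseteq C'$ and $y(C\setminus C')=\mu+(y(C)-y(C'))_+$, so
\[
y(C\setminus C'')\le y(C\setminus C')+y(C')-y(C'')=\mu+\max\{y(C),y(C')\}-y(C'').
\]
The maximum is at most $U^*+2G(C)+2G(C')+W$. Also $y(C'')\ge T(C'')-W\ge\ell'-W$. Averaging gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

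We may assume that some $\cS_k$ is nonempty, and then $U^*\ge\max_k|\cS_k|$. Take $y\equiv1$, so that $y(C)=T(C)$, $W=0$ and $(R^\circ-H)_+\le y^\circ$. Lemmas~\ref{lem:curv} and~\ref{lem:dis} give
\[
\EE_\xi|\cS|\ge U^*-\frac{1+\beta}{1-\beta}\,g+\Big(2-\frac{1+8\beta}{1-\beta}\Big)\bar G-\av{\frac{2\beta\mu}{1-\beta}-\frac{(1-\beta)\mu^2}{M}}.
\]
Maximizing over $\mu$ bounds the last integrand by $\beta^2M/(1-\beta)^3\le2\beta^2M$. Since $D=U+3G$, we have $\av{M}\le U^*+6\bar G$. The total coefficient of $\bar G$ is then at least $2-20/11-1/12>0$. Hence
\[
\EE_\xi|\cS|\ge(1-2\beta^2)U^*-\frac{13}{11}\cdot\frac{9\Delta L}{\beta},
\]
which proves the first claim. The second follows from $\max_k|\cS_k|\le m$.\qed

\subsection{Proofs of Theorem~\ref{thm:power} and Corollary~\ref{cor:vc}}

Throughout this subsection $y=(Y_j)_{j\in J}$. By exchangeability, we may condition on the observations and assign them to the positions $1,\dots,n+m$ uniformly at random. Because the scores are label-free, the chains are then fixed families of subsets of a fixed population. The multipliers stay attached to the positions, and $i\in C$ means that the unit in position $i$ belongs to $C$.

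Exchanging the units in positions $i\in I$ and $j\in J$ preserves the joint law. For each $C$, it changes $R(C)$ and $Y(C)$ by at most $1$, $B(C)$ by at most $h$, and $G(C)$ by at most $\Delta$. Recall that $b\le\Delta$, $\EE\zeta_i=b$ and $\EE|\zeta_i|=3b$.

The first lemma says that $U^*$ is as optimistic as the oracle. Its proof replaces one coordinate at a time, in the manner of the contraction principle \citep{lt}.

\begin{lemma}\label{lem:comp}
$\EE U^*\ge\EE[\max_kY(\cS_k)]-2\Delta$.
\end{lemma}

\begin{proof}
For $0\le i\le n$ and $C\in\cC$ let
\[
F_i(C)=\sum_{l\le i}\zeta_lY_l\ind\{l\in C\}+\Big(1-\frac in\Big)Y(C)-2G(C).
\]
Then $F_n=U$. Also $\max F_0\ge\max_kY(\cS_k)-2\Delta$, because feasible sets have $G=0$ and $G(\emptyset)=h$. It suffices to show that $\EE\max F_{i-1}\le\EE\max F_i$.

Let $F=F_{i-1}-Y(\cdot)/n$, which does not involve $\zeta_i$. For a position $l$, let $\gamma_l=\max_{C\ni l}F(C)-\max_{C\not\ni l}F(C)$. Adding $z\ind\{l\in\cdot\}$ to $F$ changes its maximum by $(\gamma_l+z)_+-(\gamma_l)_+$.

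Now $F_{i-1}$ is the average over $j\in J$ of $F+bY_j\ind\{j\in\cdot\}$. By convexity of the maximum,
\[
\EE\max F_{i-1}-\EE\max F\le\frac bm\sum_{j\in J}\EE\big[Y_j\ind\{\gamma_j>-b\}\big]\le b\,\EE\big[Y_i\ind\{\gamma_i>-7\Delta\}\big].
\]
For the second inequality, exchange positions $i$ and $j$. This changes each $F(C)$ by at most $1+2\Delta\le3\Delta$, so it changes the gap $\gamma$ of any given unit by at most $6\Delta$.

On the other hand, $F_i=F+\zeta_iY_i\ind\{i\in\cdot\}$, and for every real $\gamma$,
\[
\EE\big[(\gamma+\zeta_i)_+-\gamma_+\big]\ge b\,\ind\{\gamma>-7\Delta\}.
\]
For $\gamma\ge0$ this is Jensen's inequality. For $-7\Delta<\gamma<0$, the value $\zeta_i=14\Delta$ contributes at least $7\Delta\cdot b/(7\Delta)$. For $\gamma\le-7\Delta$ the left side is nonnegative. Hence $\EE\max F_i-\EE\max F\ge b\,\EE[Y_i\ind\{\gamma_i>-7\Delta\}]$, as required.
\end{proof}

The second lemma says that overfitting is controlled by disagreement on the non-null units.

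\begin{lemma}\label{lem:stein}
If $\beta\le1/150$, then $\EE\av{T(C^+)}\le\EE\av{Y(C^+)}+21\beta\,\EE\Lambda$.
\end{lemma}

\begin{proof}
Suppose first that $U$ is replaced by some $U'$ with $|U'-U|\le30\Delta$, and put $t=60\lambda\Delta=20\beta/3$. Fix a unit and drop its index. By \eqref{eq:AO},
\[
a=\frac{\sum_kA_k}{\sum_kA_k+\sum_k(O_k-A_k)_+}
\]
is nondecreasing in each $A_k$, nonincreasing in each $O_k$, and invariant under a common rescaling. The new value $a'$ therefore lies between the values at $(A,e^tO)$ and at $(A,e^{-t}O)$. This gives
\[
\frac{a}{1+(e^t-1)o}\le a'\le\frac{a}{1-(1-e^{-t})o},
\]
and hence $|a'-a|\le(e^t-1)\,a\,o\le7\beta\,a\,o$.

Now fix $i\in I$ and $j\in J$. Exchange these two positions, and replace $\zeta_i$ by an independent copy $\zeta_i'$. This preserves the joint law and changes $U$ by at most $28\Delta+2\Delta$. Let $a_j'$ be the new value of $a$ for the unit originally in position $j$. Since $\zeta_i'$ is independent of $(Y_j,a_j,o_j)$,
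\[
\EE[\zeta_iY_ia_i]=\EE[\zeta_i'Y_ja_j']\le b\,\EE[Y_ja_j]+3b\cdot7\beta\,\EE[Y_ja_jo_j].
\]
Sum over $i$ and average over $j$. The result follows because $nb=m$, $\av{T(C^+)}=\sum_{i\in I}\zeta_iY_ia_i$ and $\av{Y(C^+)}=\sum_{j\in J}Y_ja_j$.
\end{proof}

The remaining errors will be multiplied by $\beta$, so square-root bounds on them suffice. Let
\[
W_0=\max_{C,C'\in\cC}\big|R(C\setminus C')-Y(C\setminus C')-qh\,|I_0\cap(C\setminus C')|\big| .
\]

\begin{lemma}\label{lem:unif}
$\EE W+\EE W_0\le c(\sqrt{m\Delta L}+\Delta L)$.
\end{lemma}

\begin{proof}
Consider a family of subsets of the population with VC dimension at most $v\ge1$, and a uniform sample of size $r$. The expected maximal difference between sample and population proportions is at most $c\sqrt{v/r}$. For sampling with replacement this is Theorem~8.3.23 of \citet{vershynin}. Sampling without replacement can only decrease the expectation, by the convexity argument of \citet[Section~6]{hoeffding}, which applies to vector-valued sums.

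The sets $C\setminus C'$ have at most $K^2(v+1)^2$ traces on any $v$ points, so their VC dimension is at most $cL$. The same holds after intersecting them with the null units or with the non-null units. Apply the bound to the samples $I$ and $J$, and use $m^2/n\le m\Delta$ and $n|b-qh|\le\Delta$. This bounds $\EE W_0$, and also $\EE\max_C\big|b|C\cap I_1|-Y(C)\big|$, by $c(\sqrt{m\Delta L}+\Delta)$.

It remains to bound $\sum_{i\in C\cap I_1}(\zeta_i-b)$. Given the positions, its values along a chain are partial sums of independent centered variables. These are bounded by $15\Delta$ and have total variance at most $42m\Delta$. The maximal form of Bernstein's inequality and a union bound over the $K$ chains bound the expected maximal absolute value by $c(\sqrt{m\Delta L}+\Delta L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
FDR control is Theorem~\ref{thm:fdr}. Averaging over $C'=C^-$ in the definition of $W_0$ shows that $R^\circ(C)-H(C)\le y^\circ(C)+W_0$ for all $C\in\cC$. This is where the refund $H$ is used: disagreement on null units drops out of the cost. Lemmas~\ref{lem:curv} and~\ref{lem:stein} now give
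\[
\EE Y(\cS)\ge\EE\Big[\av{T(C^+)}-\frac{\bar G}{1-\beta}-24\beta\Lambda-2\beta W_0+(1-\beta)\av{\mu^2/M}\Big].
\]
Insert both bounds of Lemma~\ref{lem:dis}, and use
\[
24\beta\mu-(1-\beta)\mu^2/M\le150\beta^2M,\qquad \av{M}\le m+2\bar G .
\]
The total coefficient of $\bar G$ is $2-(1-\beta)^{-1}-96\beta-300\beta^2$, which is positive for $\beta\le1/150$. Therefore
\[
\EE Y(\cS)\ge\EE U^*-2g-150\beta^2m-48\beta\,\EE W-2\beta\,\EE W_0 .
\]
By Lemmas~\ref{lem:comp} and~\ref{lem:unif}, and since $\beta\sqrt{m\Delta L}\le\beta^2m+\Delta L$,
\[
\reg\le c\Big(\beta^2+\frac{\Delta L}{m\beta}\Big).
\]
If $\beta=(\Delta L/m)^{1/3}$, the right side is at most $c(\Delta L/m)^{2/3}$. Otherwise $\Delta L/m>150^{-3}$, and the same bound follows from $\reg\le1$. Finally, $\Delta/m\le2/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
Take as candidate scores the indicators of the distinct subsets of $\Omega$ cut out by upper level sets of members of $\mathcal F$. These scores are symmetric and label-free. By Sauer's lemma there are at most $K=(n+m+1)^v$ of them. A nonempty $\cS_f$ equals $C\cap J$ for one such subset $C$ that is feasible, so SCS with the indicator of $C$ returns a superset of $\cS_f$. Now apply Theorem~\ref{thm:power}.
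\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:mfdr}}

We combine Assouad's hypercube method \citep[Chapter~2]{tsybakov} with a Lagrangian bound. The latter shows that no rule can gain more than order $\delta^2$ from curvature.

\emph{The construction.} Let $x_0$ be a small universal constant, and let $N_0=1/x_0$. Put
\[
d=\min\{\lfloor\log_2K\rfloor,\lfloor x_0N\rfloor\},\qquad x=d/N,\qquad u=x^{2/5}.
\]
Then $1/N\le x\le x_0$ and $x\ge c\min\{1,\log K/N\}$. Let $\delta\in[u,1/100]$, to be chosen later. Define
\[
\nu_*=\frac{5q}{1+4q},\qquad \rho=1+\frac1{4q},\qquad
\epsilon=\begin{cases}\frac q{12}\sqrt{x/\delta}&\text{if }m\ge qn,\\ 0&\text{if }m<qn.\end{cases}
\]
Then $2q/3\le\nu_*-q\le4q$, $\nu_*\le5/6$ and $\epsilon\le q/12$. For $\sigma\in\{\pm1\}^d$, partition $[0,1]$ into intervals and define $\nu(z)=\PP_\sigma(Y=0\mid X=z)$ as follows.
\begin{center}
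\begin{tabular}{lll}
\toprule
Interval & Length & $\nu$\\
\midrule
core & $1/4-\delta-u$ & $\nu_0$\\
cell $(l,s)$, for $1\le l\le d$ and $s=\pm1$ & $\delta/d$ each & $\nu_*-\epsilon s\sigma_l$\\
buffer & $2u$ & $\nu_*$\\
remainder & the rest & $1$\\
\bottomrule
\end{tabular}
\end{center}
For $\tau\in\{\pm1\}^d$ and $|t|\le u$, let $C_\tau(t)$ be the union of the core, the cells $(l,\tau_l)$, and the leftmost part of the buffer of length $u+t$. Let $s_\tau$ be a score whose nontrivial upper level sets are the sets $C_\tau(t)$. We repeat scores if $2^d<K$, and we identify a subset of $[0,1]$ with the units that fall in it.

Choose $\nu_0$ so that $\int_{C_\sigma(0)}(\nu-q)=0$, that is,
\[
(1/4-\delta-u)(q-\nu_0)=\delta(\nu_*-\epsilon-q)+u(\nu_*-q).
\]
Then $0\le q-\nu_0\le35q\delta\le q$. Finally, let $\varphi=\rho(\nu_*-\nu)$, so that
\begin{equation}\label{eq:lin}
1-\nu=\varphi+\frac{\nu-q}{4q}.
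\end{equation}
The function $\varphi$ is at least $1/2$ on the core, equals $\rho\epsilon s\sigma_l$ on cell $(l,s)$, vanishes on the buffer, and is negative on the remainder. Let $\Gamma_0$ be its integral over the core, and put $\Gamma_1=\Gamma_0+\rho\epsilon\delta/2$.

\emph{Step 1: An upper bound for every rule.} Draw $\sigma$ uniformly. Let $\bar\sigma_l$, $\bar\nu_j$ and $\bar\varphi_j$ be the posterior means of $\sigma_l$, $\nu(X_j)$ and $\varphi(X_j)$ given the observed data. The test covariates are independent of $\sigma$ and the calibration data, so $\bar\sigma_l$ depends only on the calibration data.

The quantity $\EE|\bar\sigma_l|$ is the total variation distance between the laws of the calibration data given $\sigma_l=1$ and given $\sigma_l=-1$. On the cells, $\nu(1-\nu)\ge q/8$. Bounding the Bernoulli Kullback--Leibler divergence by the chi-squared divergence, we see that flipping $\sigma_l$ gives a divergence of at most $(2\delta/d)(2\epsilon)^2/(q/8)$ per observation. By convexity and Pinsker's inequality,
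\[
\EE|\bar\sigma_l|\le\sqrt{32n\delta\epsilon^2/(dq)}\le1/2 .
\]
Hence $\Gamma^*=\sum_{j\in J}(\bar\varphi_j)_+$ has $\EE\Gamma^*\le m\Gamma_1$. Write $r=|\cS|$ and $\Xi=\sum_{j\in\cS}(\bar\nu_j-q)$. By \eqref{eq:lin}, every rule satisfies
\begin{equation}\label{eq:mfdr}
\EE Y(\cS)=\EE\Big[\sum_{j\in\cS}\bar\varphi_j+\frac{\Xi}{4q}\Big]\le m\Gamma_1+\frac{\EE V-q\,\EE|\cS|}{4q}.
\end{equation}

Suppose now that $\fdr\le q$ for every $\sigma$. Then $\EE[(\Xi/r)\ind\{r>0\}]\le q\,\PP(r=0)$. Consequently $\EE Y(\cS)\le\EE\mathcal L(\cS)$, where $\mathcal L(\emptyset)=m/16$ and, for $r>0$,
\[
\mathcal L(\cS)=\sum_{j\in\cS}(1-\bar\nu_j)-\frac{m}{16q}\cdot\frac{\Xi}{r}=\sum_{j\in\cS}\bar\varphi_j+\frac{\Xi}{4q}\Big(1-\frac m{4r}\Big).
\]
Let $R_0$ count the test units in the core, and let $R_1$ count those in the cells and the buffer. We always have $\mathcal L\le2m$, and $\PP(R_0<m/5)\le c/m$ by Chebyshev's inequality.

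Assume $R_0\ge m/5$. Then $\mathcal L(\emptyset)\le R_0/2\le\Gamma^*$. Among sets of size $r>0$, the first expression for $\mathcal L$ is maximized by the $r$ smallest values of $\bar\nu_j$. This maximum is increasing in $r$ for $r\le R_0$, and nonincreasing for $r\ge R_0+R_1$. We may therefore restrict to such sets with $R_0\le r\le R_0+R_1$. For them,
\[
|\Xi|\le35q\delta m+5qR_1,\qquad \Big|1-\frac m{4r}\Big|\le\frac5m\big(|R_0-m/4|+R_1\big).
\]
Both $\EE R_1^2$ and $\EE(R_0-m/4)^2$ are at most $c(m^2\delta^2+m)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:upper}
\EE Y(\cS)\le m\Gamma_1+c(m\delta^2+1).
\end{equation}

\emph{Step 2: A lower bound for the oracle.} If $m\ge qn$, let $\hat\tau=\sigma$. Otherwise let $\hat\tau_l$ point to a cell of the $l$-th pair with the larger number of test units. Put $\Psi(C)=Y(C)-\{B(C)-R(C)\}/4$. For a fixed $C\subseteq[0,1]$, the identity $hn=m/q-h$ gives
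\begin{equation}\label{eq:means}
\EE[B(C)-R(C)]=\frac mq\int_C(\nu-q)+h\Big(1-\int_C\nu\Big),\qquad
\EE\Psi(C)=m\int_C\varphi-\frac h4\Big(1-\int_C\nu\Big).
\end{equation}

Let $\mathcal E$ be the event that $C_{\hat\tau}(-u)$ is feasible and $C_{\hat\tau}(u)$ is not. Consider $\tau=\sigma$, or any $\tau$ if $\epsilon=0$. By \eqref{eq:means} and $h\le mx\le mu/3$, the mean of $B-R$ is at most $-mu/3$ at $C_\tau(-u)$, and at least $mu/3$ at $C_\tau(u)$. The independent summands of $B-R$ are bounded by $m/N$, and their total variance is at most $m+6qnh^2\le cm^2/N$. Bernstein's inequality and a union bound over $\tau$ give
\[
\PP(\mathcal E^c)\le2^{d+1}e^{-c'Nu^2}=2^{d+1}e^{-c'dx^{-1/5}}\le x
\]
when $x_0$ is small.

Almost surely, the upward jumps of $t\mapsto(B-R)(C_{\hat\tau}(t))$ have size $h$. On $\mathcal E$, some $C_{\hat\tau}(t)$ therefore has $-h<B-R\le0$, and its test units belong to $\cS_{\hat\tau}$. Off $\mathcal E$ we use $\Psi\le5m/4$. In both cases,
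\begin{equation}\label{eq:oracle}
Y(\cS_{\hat\tau})\ge\Psi(C_{\hat\tau}(-u))-\Theta-\frac h4-\frac{5m}4\ind_{\mathcal E^c},\qquad
\Theta=\sup_{|t|\le u}\big|\Psi(C_\tau(t))-\Psi(C_\tau(-u))\big| .
\end{equation}

The variable $\Theta$ involves only the buffer, so it does not depend on $\tau$. By \eqref{eq:means}, the increments in its definition have means of size at most $h$. They combine the counting processes of the non-null test units, the null test units and the null calibration units, with coefficients $5/4$, $1/4$ and $-h/4$. The expected maximal deviation of each process from its mean is at most a constant times the square root of its expected total. This follows by conditioning on the total and applying the Dvoretzky--Kiefer--Wolfowitz inequality. Hence
\[
\EE\Theta\le h+c\big(\sqrt{mu}+h\sqrt{qnu}\big)\le h+cm\sqrt{u/N}\le cm\,x^{7/10}.
\]

We next claim that
\begin{equation}\label{eq:surplus}
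\EE\Psi(C_{\hat\tau}(-u))\ge m\Gamma_1+\frac{m\sqrt{\delta x}}{96}-\frac h4 .
\end{equation}
If $m\ge qn$, then $\int_{C_\sigma(-u)}\varphi=\Gamma_1+\rho\epsilon\delta/2$ and $\rho\epsilon\delta/2\ge\sqrt{\delta x}/96$, so \eqref{eq:means} proves the claim.

If $m<qn$, then $\Gamma_1=\Gamma_0$ and $d=mx$. Let $Q_l$ be the difference between the test counts of the two cells in pair $l$. Given the test covariates, each test unit in a chosen cell adds $5/4-\nu_*\ge5/12$ to the mean of $\Psi$. Using $\hat\tau$ in place of a fixed $\tau$ thus increases $\EE\Psi$ by at least $(5/24)\sum_l\EE|Q_l|$. Now $\EE Q_l^2=2\delta/x\ge1$ and $\EE Q_l^4\le4(\EE Q_l^2)^2$. H\"older's inequality gives $\EE|Q_l|\ge\frac12\sqrt{2\delta/x}$, and \eqref{eq:surplus} follows.

Combining \eqref{eq:oracle} and \eqref{eq:surplus}, we obtain for every $\sigma$
\begin{equation}\label{eq:bench}
\EE_\sigma[\pow(\cS_{\hat\tau})]\ge\Gamma_1+\frac{\sqrt{\delta x}}{96}-c\,x^{7/10}.
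\end{equation}

\emph{Step 3: Conclusion.} By \eqref{eq:upper}, \eqref{eq:bench} and $1/m\le x$, the regret of an FDR-controlling rule, averaged over $\sigma$, is at least
\[
\frac{\sqrt{\delta x}}{96}-c\,(\delta^2+x^{7/10}).
\]
Take $\delta=c_1x^{1/3}$, where $c_1$ is so small that $c\,c_1^2\le\sqrt{c_1}/200$. For small $x_0$ we have $\delta\in[u,1/100]$. Since $7/10>2/3$, the display is then at least $c'x^{2/3}$. When $m\ge qn$, the score $s_{\hat\tau}=s_\sigma$ does not depend on the data, so the bound also holds for $\regf$. This proves Theorem~\ref{thm:lower}.

For Proposition~\ref{prop:mfdr}, take $\delta=1/100$ and combine \eqref{eq:mfdr} with \eqref{eq:bench}. The quantity in the proposition, averaged over $\sigma$, is at least $\sqrt x/960-c\,x^{7/10}\ge c'\sqrt x$.\qed

\subsection{Proof of Proposition~\ref{prop:selector}}

Let $\delta=q/8$ and $\eta=2^{-10}$, and put
\[
d=\min\{\lfloor\log_2K\rfloor,\lfloor\delta\eta n\rfloor\},\qquad \epsilon=\frac18\sqrt{\frac{d}{n\delta\eta}}\le\frac18 .
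\]
Partition $[0,1]$ into a core of length $1/4$, cells $(l,s)$ of length $\delta/d$ each, and a remainder, whose length is at least $5/8$. Let $\PP_\sigma(Y=1\mid X)$ equal $1$, $\eta(1+\epsilon s\sigma_l)$ and $0$ on these parts, respectively. Let $s_\tau$ be the indicator of the union $C_\tau$ of the core and the cells $(l,\tau_l)$.

We have $\EE B(C_\sigma)\le h+m/8$ and $\EE R(C_\sigma)\ge m/4$. Also $\EE B(\Omega)\ge\frac54m\cdot\frac{n}{n+1}$, while $R(\Omega)=m$. For $m\ge n\ge n_q$, Hoeffding's inequality shows that $C_\sigma$ is feasible and $\Omega$ is not, except with probability $3e^{-c_q'n}$. On this event $\cS_\sigma=C_\sigma\cap J$, and $\cS_\tau\subseteq C_\tau$ for every $\tau$.

For a selector, let $\hat\tau$ be the first index with $\cS\subseteq\cS_{\hat\tau}$. It depends only on the observed data and the randomization. Draw $\sigma$ uniformly. Flipping $\sigma_l$ gives a divergence of at most $(2\delta/d)(2\eta\epsilon)^2/(\eta/4)$ per observation, so $\EE|\bar\sigma_l|\le1/2$ as in Step~1 above. Let $R_{l,s}$ be the number of test units in cell $(l,s)$. Then
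\begin{align*}
\EE Y(C_{\hat\tau})&\le\frac m4+\eta\sum_{l=1}^d\EE\Big[\max_sR_{l,s}+\epsilon\sum_sR_{l,s}(s\bar\sigma_l)_+\Big]\\
&\le\frac m4+\eta\Big(m\delta+\sqrt{m\delta d/2}+\frac{\epsilon m\delta}2\Big),
\end{align*}
whereas $\EE Y(C_\sigma)=m/4+\eta(1+\epsilon)m\delta$. Since $m\ge n$, the average of $\regf$ over $\sigma$ is at least
\[
\Big(\frac{\sqrt\eta}{16}-\frac{\eta}{\sqrt2}\Big)\sqrt{\frac{\delta d}{n}}-6e^{-c_q'n}\ \ge\ 2^{-10}\sqrt{\frac{\delta d}{n}}-6e^{-c_q'n}.
\]
For $n_q$ large enough, this is at least $c_q\min\{1,\sqrt{\log K/n}\}$.\qed

\end{document}
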